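# The critical step size of the tensor randomized extended average block Kaczmarz method: a phase transition in the tube length

Claude

*Autonomous unpublished manuscript*

**Abstract** The tensor randomized extended average block Kaczmarz (TREABK) method uses one scalar step size for all Fourier slices of an $N_1\times N_2\times N_3$ tensor. We determine how large a constant step size can be for mean-square convergence on large random tensors. The entries are i.i.d. and centered, with finite third moment. We assume $N_2/N_1\to c\in(0,\infty)$, $(\log N_3)/N_1\to\ell\in(0,\infty)$, and blocks of a common size $\tau=o(N_1)$. Then the critical step size divided by $\tau$ converges in probability. The limit is given by a variational formula that does not depend on the law of the entries. It equals 2 up to a positive value of $\ell$ and decreases strictly to zero afterwards. The known sufficient condition misses this plateau, and for small $c$ it can be too restrictive by a factor asymptotic to $c^{-1/2}$.

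**Keywords** Tensor systems · Randomized Kaczmarz · T-product · Mean-square stability · Large deviations

## 1 Introduction

The t-product [1] lets a third-order tensor act as a linear operator, and it is a common model in image deblurring. Noisy data lead to a possibly inconsistent equation

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{N_1\times N_2\times N_3},\quad \mathcal B\in\mathbb R^{N_1\times K\times N_3},\tag{1}$$

for which one seeks the least-squares solution $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$.

For matrices, Strohmer and Vershynin [2] proved linear convergence of the randomized Kaczmarz method. Zouzias and Freris [3] added a column iteration to treat inconsistent systems, and Necoara [4] analyzed block steps that average projections. Du, Si and Sun [5] combined the two ideas. They proved convergence for step sizes $\alpha<2/\beta$, where $\beta$ is the largest ratio of the squared spectral norm of a block to its squared Frobenius norm. They also observed convergence for some larger steps.

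Ma and Molitor [6] carried the Kaczmarz method over to the t-product. Du and Sun [7] proved the condition $\alpha<2/\beta$ for a pseudoinverse-free extended method with single slices. An, Liang, Jiao and Liu [8] proposed the block version, TREABK, and a related method with momentum is studied in [9]. Theorem 1 of [8] is stated for $\alpha\in(0,2)$, but its factor is below one only under the condition just described. For tensors, $\beta$ can be as large as $N_3$. Thus $(0,2)$ is not always safe, while $\alpha<2/\beta$ is not always necessary. We ask for the true range on random tensors, as used in the experiments of [8], and for its dependence on the tube length $N_3$.

For stochastic gradient descent on one matrix, the exact mean-square threshold is a generalized eigenvalue; see Défossez and Bach [10] and Mulayoff and Michaeli [11]. Theorem 1 below adapts this known criterion to TREABK. For one large random matrix and small batches, Paquette et al. [12] found the threshold of the limiting dynamics, which corresponds to $\alpha=2\tau$ here. These results do not cover long tubes, where the least stable of many Fourier slices decides convergence.

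Our main result, Theorem 2, treats this case. Let the entries be i.i.d. and centered with finite third moment. Let $N_2/N_1\to c$ and $(\log N_3)/N_1\to\ell$ with $c,\ell\in(0,\infty)$, and let all blocks have size $\tau=o(N_1)$. Then the critical step size satisfies

$$\frac{\alpha_*}{\tau}\longrightarrow\frac{2}{\max\{1,\ \Phi_c(\ell),\ \Phi_{1/c}(\ell/c)\}}\quad\text{in probability},\tag{2}$$

with $\Phi$ as in Definition 3. The first term describes an instability spread over all blocks. The other two describe an instability in one column or one row of one Fourier slice. As $c\to0$, these two terms reach 1 at $\ell\sim c^2/8$ and $\ell\sim\sqrt c$, respectively. The main step of the proof shows that, on the exponential scale, several rows together produce a localized instability no more often than a single row does.

Several tools are borrowed. Lemma 3 is a form of the loop-gain reduction in stochastic control [13]. The bidiagonal model is taken from [14], and its use for large deviations of spectral measures from [15]. We pass to non-Gaussian entries by Lindeberg's method with a smoothed maximum, as in [16]. A similar universality is known for the maximum of a periodogram [17].

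Section 2 collects notation and tools. Section 3 determines the critical step size. Section 4 locates the transition and compares it with the earlier ranges, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations

We use the tensor notation of [1, 8]. The families $\{\mathcal I_i\}$ and $\{\mathcal J_j\}$ are partitions of $[N_1]$ and $[N_2]$, and the corresponding blocks of $\mathcal A$ are assumed nonzero. Set

$$\beta_{\mathcal I}=\max_i\frac{\|\mathcal A_{\mathcal I_i,:,:}\|_2^2}{\|\mathcal A_{\mathcal I_i,:,:}\|_F^2},\qquad \beta_{\mathcal J}=\max_j\frac{\|\mathcal A_{:,\mathcal J_j,:}\|_2^2}{\|\mathcal A_{:,\mathcal J_j,:}\|_F^2},\qquad \mu=\frac{\sigma_{\min}^2(\mathrm{bcirc}(\mathcal A))}{\|\mathcal A\|_F^2},$$

and $\beta=\max\{\beta_{\mathcal I},\beta_{\mathcal J}\}$. Here $\sigma_{\min}$ is the smallest nonzero singular value.

Hermitian matrices carry the inner product $\langle Y,Y'\rangle=\operatorname{tr}(YY')$. The letter $Y$ always denotes a Hermitian matrix, with positive and negative parts $Y_\pm$ and $|Y|=Y_++Y_-$. The coordinate projector onto a set $S$ is $P_S$. We put $\phi(x)=x-1-\log x$, with $\phi(0)=\infty$, and write $\psi(\ell)$ for the root in $[1,\infty)$ of $\phi(x)=\ell$.

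### 2.2 Preliminaries

**Lemma 1** [1] *Define the Fourier slices $\hat A_f=\sum_{k=1}^{N_3} e^{-2\pi\mathrm i f(k-1)/N_3}\mathcal A_{:,:,k}$ for $0\le f<N_3$. The t-product and the transpose act on them as the matrix product and the conjugate transpose. Moreover, $\|\mathcal A\|_F^2=N_3^{-1}\sum_f\|\hat A_f\|_F^2$, and the singular values of $\mathrm{bcirc}(\mathcal A)$ are those of all the $\hat A_f$.*

**Lemma 2** *Let $V$ be a real space of Hermitian matrices that is closed under $Y\mapsto|Y|$. Let $\mathsf T$ be a self-adjoint map on $V$ that preserves positive semidefiniteness. Then $\|\mathsf T\|$ is an eigenvalue of $\mathsf T$ with a positive semidefinite eigenvector.*

*Proof* The four numbers $\langle Y_\pm,\mathsf TY_\pm\rangle$ are nonnegative, so $|\langle Y,\mathsf TY\rangle|\le\langle|Y|,\mathsf T|Y|\rangle$. Maximize over $\|Y\|_F=1$. □

**Definition 1** Let $h(x,y)=2xy/(x+y)$, with $h(0,0)=0$. For an $n\times n$ matrix $W\succeq0$, define

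$$\mathsf S_W(Y)=2\int_0^\infty We^{-tW}\,Y\,We^{-tW}\,dt .$$

In an eigenbasis of $W$, this map multiplies $Y_{ab}$ by $h(\lambda_a,\lambda_b)$. Hence it is self-adjoint, its spectrum is nonnegative, and $\mathsf S_W(I)=W$. The integral shows that it preserves positive semidefiniteness.

**Lemma 3** *Let $0\ne G\in\mathbb C^{n\times m}$, and let $\Pi$ be an orthogonal projector on the space of Hermitian $n\times n$ matrices. Then*

$$\max_{GY\ne0}\frac{\|\Pi(GYG^*)\|_F^2}{\|GY\|_F^2}=\|\Pi\,\mathsf S_{GG^*}\Pi\|.$$

*Proof* Compressing $Y$ to $\operatorname{range}(G^*)$ preserves the numerator and does not increase the denominator. For compressed $Y$, in singular bases of $G$,

$$(GYG^*)_{ab}=\sqrt{\lambda_a\lambda_b}\,Y_{ab},\qquad \|GY\|_F^2=\sum_{a,b}\frac{\lambda_a+\lambda_b}{2}|Y_{ab}|^2 .$$

Thus $GYG^*=\mathsf S_{GG^*}^{1/2}(Y')$ with $\|Y'\|_F=\|GY\|_F$, and $Y'$ runs over the range of $\mathsf S_{GG^*}$. The maximum is therefore $\|\Pi\mathsf S_{GG^*}^{1/2}\|^2$. □

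**Definition 2** Fix a partition of $[n]$. Let $\Pi$ keep the diagonal blocks $Y_{ii}$ of a matrix and erase the others. Define $b(W)=\|\Pi\,\mathsf S_W\Pi\|$.

By Lemma 2, there is a nonzero block diagonal $Y\succeq0$ with $\Pi\mathsf S_W(Y)=b(W)Y$. Taking traces gives

$$b(W)\operatorname{tr}Y=\langle \mathsf S_W(I),Y\rangle=\sum_i\operatorname{tr}(W_{ii}Y_{ii}).\tag{3}$$

**Lemma 4** *For $W,W'\succeq0$,*

$$\frac{\operatorname{tr}W}{n}\le b(W)\le\max_i\|W_{ii}\|_2,\qquad |b(W)-b(W')|\le2\|W-W'\|_2 .$$

*Proof* The Rayleigh quotient at $I$ gives the first inequality, and (3) gives the second. For the third, entrywise minimization in an eigenbasis yields the parallel-sum formula (see [18])

$$\langle Y,\mathsf S_WY\rangle=2\min_{B+C=Y}\big(\operatorname{tr}B^*WB+\operatorname{tr}CWC^*\big),$$

where $B,C$ are complex matrices. So this form is monotone in $W$. With $\varepsilon=\|W-W'\|_2$, use $W\preceq W'+\varepsilon I$ and $h(x+\varepsilon,y+\varepsilon)\le h(x,y)+2\varepsilon$, and then exchange $W$ and $W'$. □

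**Definition 3** For a bounded nonnegative sequence $z=(z_1,z_2,\dots)$, let $L$ be the lower bidiagonal operator with $L_{kk}=\sqrt{z_{2k-1}}$ and $L_{k+1,k}=\sqrt{z_{2k}}$. Let $\nu_z$ be the spectral measure of $LL^\top$ at $e_1$. For $c>0$ and $\ell\ge0$, define

$$F(z)=\iint h\,d\nu_z\,d\nu_z,\qquad \Lambda_c(z)=\sum_{k\ge1}\big[\phi(z_{2k-1})+c\,\phi(z_{2k}/c)\big],$$

$$\Phi_c(\ell)=\max\{F(z):\Lambda_c(z)\le\ell\}.$$

Sequences carry the product topology. For $z\in[0,R]^{\mathbb N}$, the measure $\nu_z$ is supported in $[0,4R]$, and each moment is a polynomial in finitely many $z_k$. By polynomial approximation of $h$, the function $F$ is continuous on $[0,R]^{\mathbb N}$. Each sublevel set of $\Lambda_c$ is a compact subset of such a cube, so the maximum exists. The convex function $\Lambda_c$ vanishes only at $z^0=(1,c,1,c,\dots)$.

**Lemma 5** [14, 15] *Let $G\in\mathbb C^{n\times m}$ have i.i.d. circular complex Gaussian entries of variance $1/m$, and let $W=GG^*$. Bidiagonalization of $G$ from its first row gives a sequence $z$, with $z_k\le\|W\|_2$, such that $\nu_z$ is the spectral measure of $W$ at $e_1$. Its entries are independent, with*

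$$mz_{2k-1}\sim\mathrm{Gamma}(m-k+1),\qquad mz_{2k}\sim\mathrm{Gamma}(n-k),$$

*until a shape parameter vanishes, and are zero from there on. If $m\to\infty$ and $n/m\to c\in(0,\infty)$, then $z$ satisfies the large deviation principle with speed $m$ and rate $\Lambda_c$.*

The last assertion follows from Cramér's theorem for each coordinate and the Dawson–Gärtner theorem [19].

## 3 The critical step size of the TREABK method

We first recall the method.

**Algorithm 1** TREABK [8]. Choose $\alpha>0$, $\mathcal Z^{(0)}=\mathcal B$ and $\mathcal X^{(0)}\in\operatorname{range}(\mathcal A^\top)$. At each step, draw $j$ and $i$ independently, with probabilities proportional to $\|\mathcal A_{:,\mathcal J_j,:}\|_F^2$ and $\|\mathcal A_{\mathcal I_i,:,:}\|_F^2$, and set

$$\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\alpha\frac{\mathcal A_{:,\mathcal J_j,:}*(\mathcal A_{:,\mathcal J_j,:})^\top*\mathcal Z^{(k)}}{\|\mathcal A_{:,\mathcal J_j,:}\|_F^2},$$

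$$\mathcal X^{(k+1)}=\mathcal X^{(k)}-\alpha\frac{(\mathcal A_{\mathcal I_i,:,:})^\top*\big(\mathcal A_{\mathcal I_i,:,:}*\mathcal X^{(k)}-\mathcal B_{\mathcal I_i,:,:}+\mathcal Z^{(k+1)}_{\mathcal I_i,:,:}\big)}{\|\mathcal A_{\mathcal I_i,:,:}\|_F^2}.$$

We say that the method *converges* if $\mathbb E\|\mathcal X^{(k)}-\bar{\mathcal X}\|_F^2\to0$ for all $\mathcal B$ and all admissible $\mathcal X^{(0)}$. The expectation is over the sampled indices, with $\mathcal A$ fixed.

Let $\hat A_{f,i}$ consist of the rows $\mathcal I_i$ of $\hat A_f$, and define

$$\beta^*_{\mathcal I}=\max_f\ \max_{\hat A_fY\ne0}\ \frac1{\|\hat A_fY\|_F^2}\sum_i\frac{\|\hat A_{f,i}Y\hat A_{f,i}^*\|_F^2}{\|\mathcal A_{\mathcal I_i,:,:}\|_F^2}.\tag{4}$$

Define $\beta^*_{\mathcal J}$ in the same way from $\mathcal A^\top$, and let $\beta^*=\max\{\beta^*_{\mathcal I},\beta^*_{\mathcal J}\}$. Since $\|\hat A_{f,i}Y\hat A_{f,i}^*\|_F\le\|\hat A_{f,i}\|_2\|\hat A_{f,i}Y\|_F$, we have $\beta^*\le\beta$.

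**Theorem 1** *Algorithm 1 converges if and only if $\alpha<\alpha_*:=2/\beta^*$. In that case,*

$$\mathbb E\|\mathcal X^{(k)}-\bar{\mathcal X}\|_F^2=O(k^2\rho_*^k),\qquad \rho_*=1-(2\alpha-\alpha^2\beta^*)\mu,$$

*where the implied constant depends on the data.*

*Proof* First let $\mathcal B=0$, so that only the row iteration acts. A column $x$ of the $f$th Fourier slice of the error is multiplied by $I-\alpha M_i$, where $M_i=\hat A_{f,i}^*\hat A_{f,i}/\|\mathcal A_{\mathcal I_i,:,:}\|_F^2$. Thus $\mathbb E\,xx^*$ evolves under

$$\mathsf T(Y)=\mathbb E\,(I-\alpha M_i)Y(I-\alpha M_i)$$

on the Hermitian matrices supported in $\operatorname{range}(\hat A_f^*)$. Lemma 2 applies to $\mathsf T$, and

$$\langle Y,\mathsf TY\rangle=\|Y\|_F^2-\frac{2\alpha\|\hat A_fY\|_F^2}{\|\mathcal A\|_F^2}+\frac{\alpha^2}{\|\mathcal A\|_F^2}\sum_i\frac{\|\hat A_{f,i}Y\hat A_{f,i}^*\|_F^2}{\|\mathcal A_{\mathcal I_i,:,:}\|_F^2}.$$

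If $\alpha<\alpha_*$, this gives $\|\mathsf T\|\le\rho_*$, and hence

$$\mathbb E\|x_k\|^2=\operatorname{tr}\mathsf T^k(x_0x_0^*)\le\sqrt{N_2}\,\rho_*^k\|x_0\|^2.\tag{5}$$

If $\alpha\ge2/\beta^*_{\mathcal I}$, take a maximizer in (4), compressed as in Lemma 3. It shows that $\|\mathsf T\|\ge1$ for some $f$. A positive semidefinite eigenvector for $\|\mathsf T\|$ is a sum of matrices $x_0x_0^*$, so $\mathbb E\|x_k\|^2\not\to0$ for some $x_0$. The tensor iteration is real and linear. It therefore fails to converge for the real or the imaginary part of the corresponding initial tensor.

Now let $\mathcal B$ be arbitrary, and put $\mathcal D^{(k)}=\mathcal Z^{(k)}-(\mathcal B-\mathcal A*\bar{\mathcal X})$. This sequence follows the iteration just studied, for $\mathcal A^\top$, from an arbitrary point of $\operatorname{range}(\mathcal A)$. The error $\mathcal X^{(k)}-\bar{\mathcal X}$ follows the row iteration with the added term

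$$-\alpha\,(\mathcal A_{\mathcal I_i,:,:})^\top*\mathcal D^{(k+1)}_{\mathcal I_i,:,:}\big/\|\mathcal A_{\mathcal I_i,:,:}\|_F^2.\tag{6}$$

If $\alpha<\alpha_*$, the term added at step $l$ has second moment $O(\rho_*^l)$, and it then passes through $k-l$ independent row steps. By (5), the error at step $k$ is a sum of $k+1$ terms with second moments $O(\rho_*^k)$. Minkowski's inequality gives the stated bound.

Conversely, suppose that the method converges. The case $\mathcal B=0$ gives $\alpha<2/\beta^*_{\mathcal I}$. Also, (6) tends to zero in mean square, and so does its average over $i$, which is $-\alpha\mathcal A^\top*\mathcal D^{(k+1)}/\|\mathcal A\|_F^2$. Hence $\mathcal D^{(k)}\to0$ in mean square for every $\mathcal B$, and $\alpha<2/\beta^*_{\mathcal J}$. □

**Remark 1** The step $\alpha=1/\beta^*$ gives the factor $1-\mu/\beta^*$. For $\mathcal B=0$, the mean error along a smallest nonzero singular direction is multiplied by $1-\alpha\mu$. So no convergent constant step has a worst-case factor below $1-4\mu/\beta^*$. Thus $\beta^*$ determines both the admissible steps and, within a factor of four, the best gap between the convergence factor and 1.

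To evaluate $\beta^*$ for random tensors, we need three lemmas.

**Lemma 6** *The function $\Phi_c$ is continuous, strictly increasing and unbounded, and $\Phi_c(0)<1$. If $\Lambda_c(z)<\infty$, then*

$$\frac{z_1^2}{z_1+z_2}\le F(z)\le\frac{z_1(z_1+z_3)}{z_1+z_2+z_3},\tag{7}$$

*and, for $0\le t<1$,*

$$F(z)+t\big(z_1-F(z)\big)\le\Phi_c\big(\Lambda_c(z)-c\log(1-t)\big).\tag{8}$$

*Proof* First replace all but finitely many entries of $z$ by zero. Lemma 3, with $\Pi$ the projector onto the span of $e_1e_1^*$, gives

$$F(z)=\max_{LY\ne0}\frac{z_1^2Y_{11}^2}{\|LY\|_F^2}.\tag{9}$$

The choice $Y=e_1e_1^*$ gives the lower bound in (7).

Only the first row of $L$ contains $z_1$, so $\|LY\|_F^2/z_1$ is nonincreasing in $z_1$. Next, let $L'$ arise from replacing $z_2$ by $r^2z_2$, where $0<r\le1$, and put $D=\operatorname{diag}(1,r,r,\dots)$. Then $L'D=DL$, so

$$\|L'DYD\|_F\le\|LY\|_F,\qquad (DYD)_{11}=Y_{11}.$$

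Consequently, $F(z)/z_1$ is nondecreasing in $z_1$ and nonincreasing in $z_2$. These facts pass to the full sequence by continuity.

The first three moments of $\nu_z$ are $z_1$, $z_1(z_1+z_2)$ and $z_1((z_1+z_2)^2+z_2z_3)$. For independent $x,y$ with law $\nu_z$, we obtain

$$z_1-F(z)=\mathbb E\frac{(x-y)^2}{2(x+y)},\qquad \mathbb E(x-y)^2=2z_1z_2,\tag{10}$$

and $\mathbb E[(x-y)^2(x+y)]=2z_1z_2(z_1+z_2+z_3)$. The Cauchy–Schwarz inequality gives $z_1-F(z)\ge z_1z_2/(z_1+z_2+z_3)$. This is the upper bound in (7).

By (7), $\Phi_c(0)<1$ and $\Phi_c$ is unbounded. It is strictly increasing because $F$ is strictly increasing in $z_1$. Right continuity follows from compactness of the sublevel sets. Left continuity follows from $\Lambda_c((1-\varepsilon)z+\varepsilon z^0)\le(1-\varepsilon)\Lambda_c(z)$.

To prove (8), set $z'=(z_1+tz_2,\ (1-t)z_2,\ z_3,\dots)$. The linear terms in $\Lambda_c(z')-\Lambda_c(z)$ cancel, so $\Lambda_c(z')\le\Lambda_c(z)-c\log(1-t)$. The monotonicity of $F/z_1$ and the lower bound in (7) give

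$$F(z')\ge\Big(1+\frac{tz_2}{z_1}\Big)F(z)\ge F(z)+t\big(z_1-F(z)\big).\qquad\square$$

By Lemma 6, there is a unique $\ell_*(c)>0$ with $\Phi_c(\ell_*(c))=1$. Equivalently,

$$\ell_*(c)=\min\{\Lambda_c(z):F(z)\ge1\}.$$

The next lemma shows that, when the diagonal blocks have bounded total excess, a value of $b(W)$ above 1 comes from boundedly many blocks.

**Lemma 7** *Let $\delta>0$ and $0<\varepsilon<1$. Suppose that $W\succeq0$ satisfies*

$$\|W\|_2\le R,\qquad \sum_i\operatorname{tr}\big(W_{ii}-(1+\delta)I\big)_+\le E,\tag{11}$$

*and $b(W)\ge1+2\delta$. Then there are a union $S$ of at most $E/(\delta\varepsilon)$ blocks and a unit vector $u$ supported in $S$ such that*

$$u^*\mathsf S_W(P_S)u\ge b(W)-\varepsilon R .$$

*Proof* Scale the eigenvector in (3) so that $\|Y\|_2=1$. Then $b(W)\operatorname{tr}Y\le(1+\delta)\operatorname{tr}Y+E$, so $\operatorname{tr}Y\le E/\delta$. Let $S$ consist of the blocks with $\|Y_{ii}\|_2>\varepsilon$. There are at most $E/(\delta\varepsilon)$ of them, and $Y\preceq P_S+\varepsilon I$. Choose a unit vector $u$ supported in one block with $Yu=u$. That block lies in $S$, and

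$$b(W)=u^*\mathsf S_W(Y)u\le u^*\mathsf S_W(P_S)u+\varepsilon\,u^*Wu.\qquad\square$$

**Lemma 8** *Let $W$ be as in Lemma 5, with $n/m\to c$ and blocks of size $\tau=o(m)$. Fix $\ell>0$ and $v\in\mathbb R$.*

*(a) If $v>1$, then $\mathbb P(\max_i\|W_{ii}\|_2\ge v)=e^{-m\phi(v)+o(m)}$. For real Gaussian entries, the exponent is halved.*

*(b) If $v<\Phi_c(\ell)$, then $\mathbb P(b(W)>v)\ge e^{-m\ell+o(m)}$.*

*(c) If $v>\max\{1,\Phi_c(\ell)\}$, then $\mathbb P(b(W)\ge v)\le e^{-m\ell+o(m)}$.*

*Proof* (a) For a fixed unit vector $u$, we have $m\,u^*W_{ii}u\sim\mathrm{Gamma}(m)$, or $\chi_m^2$ in the real case. Cramér's theorem gives the lower bound. The unit sphere of $\mathbb C^\tau$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^{2\tau}=e^{o(m)}$, on which the quadratic form reaches $(1-2\varepsilon)\|W_{ii}\|_2$. Take a union bound and let $\varepsilon\to0$.

The same argument in $\mathbb C^n$, with $\varepsilon=1/4$, shows that $\mathbb P(\|W\|_2>R)\le e^{-2m\ell}$ for a large constant $R$ and all large $m$.

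(b) Let $z$ be as in Lemma 5. Then

$$b(W)\ge\langle e_1e_1^*,\mathsf S_W(e_1e_1^*)\rangle=F(z).$$

Take a maximizer $z^*$ for $\Phi_c(\ell)$, and enlarge $R$ so that $z^*\in[0,R]^{\mathbb N}$. There is an open neighborhood $O$ of $z^*$ such that $F>v$ on $O\cap[0,R]^{\mathbb N}$. By Lemma 5,

$$\mathbb P(b(W)>v)\ge\mathbb P(z\in O)-e^{-2m\ell}\ge e^{-m\ell+o(m)}.$$

(c) Put $\delta=(v-1)/2$. We first verify (11). Let $G_i$ be the row blocks of $G$, let $a=\sqrt{1+\delta/2}$, and let $\Omega=\{G:\max_i\|G_i\|_2\le a\}$. By (a), $\mathbb P(\Omega)\ge1/2$ for large $m$. The Gaussian isoperimetric inequality then gives

$$\mathbb P\big(\operatorname{dist}_F(G,\Omega)^2>\ell\big)\le e^{-m\ell}.$$

Mirsky's inequality gives $\sum_{i,k}(\sigma_k(G_i)-a)_+^2\le\operatorname{dist}_F(G,\Omega)^2$. Also, $(\sigma^2-1-\delta)_+\le C_\delta(\sigma-a)_+^2$ for all $\sigma\ge0$ and some constant $C_\delta$. Hence (11) holds with $E=C_\delta\ell$, except with probability at most $2e^{-m\ell}$.

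Choose $\varepsilon<1$ such that $1/\varepsilon$ is an integer and $v-4\varepsilon R>\Phi_c(\ell)$. Fix an integer $r\ge\max\{2,E/(\delta\varepsilon)\}$, and put $d=r\tau=o(m)$. Suppose that (11) holds and $b(W)\ge v$. Apply Lemma 7 and enlarge $S$ to exactly $r$ blocks. Since $0\preceq\mathsf S_W(P_S)\preceq W$, some $u$ in a fixed $\varepsilon$-net of the unit sphere of $\mathbb C^S$ satisfies

$$u^*\mathsf S_W(P_S)u\ge v-3\varepsilon R,\qquad \|W\|_2\le R.\tag{12}$$

There are at most $n^r(3/\varepsilon)^{2d}=e^{o(m)}$ pairs $(S,u)$. By unitary invariance of $W$, it suffices to bound the probability of (12) for $S=[d]$ and $u=e_1$.

The matrix $C=\mathsf S_W(e_1e_1^*)$ is positive semidefinite, with $C_{11}=F(z)$ and $\operatorname{tr}C=z_1$. Therefore

$$e_1^*\mathsf S_W(P_S)e_1=\operatorname{tr}(P_SC)=F(z)+\theta\big(z_1-F(z)\big),\qquad \theta=\frac{\sum_{k=2}^dC_{kk}}{\sum_{k=2}^nC_{kk}}.$$

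The denominator is positive almost surely, by (10).

Conjugate $W$ by $1\oplus U$, where $U$ is an independent Haar unitary matrix. This preserves the law of $W$ and the value of $z$, and it conjugates $C$ in the same way. Diagonalize the compression of $C$ to $e_1^\perp$. We see that, given the original $W$, the new $\theta$ is a convex combination of $\mathrm{Beta}(d-1,n-d)$ variables. Jensen's inequality and the beta integral give

$$\mathbb E\big[(1-\theta)^{-(n-d-1)}\,\big|\,z\big]\le\binom{n-2}{d-1}=e^{o(m)}.$$

Thus, for fixed $0\le t<1$ and uniformly in $z$,

$$\mathbb P(\theta\ge t\mid z)\le e^{mc\log(1-t)+o(m)}.\tag{13}$$

Round $\theta$ down to $t\in\{0,\varepsilon,\dots,1-\varepsilon\}$. Then (12) implies that, for one such $t$, we have $\theta\ge t$ and $z$ lies in the closed set

$$Q_t=\{z\in[0,R]^{\mathbb N}:F(z)+t(z_1-F(z))\ge v-4\varepsilon R\}.$$

By (8), $\Lambda_c(z)>\ell+c\log(1-t)$ on $Q_t$. Lemma 5 and (13) bound the probability of each of these finitely many events by $e^{-m\ell+o(m)}$. □

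**Theorem 2** *Let the entries of $\mathcal A$ be independent copies of a fixed real random variable with mean zero, variance one and finite third absolute moment. Use deterministic partitions whose row blocks all have size $\tau_1$ and whose column blocks all have size $\tau_2$. Suppose that $N_1\to\infty$ and*

$$\frac{N_2}{N_1}\to c\in(0,\infty),\qquad\frac{\log N_3}{N_1}\to\ell\in(0,\infty),\qquad\tau_1,\tau_2=o(N_1).$$

*For Gaussian entries, $\ell=0$ is also allowed. Then, in probability,*

$$\tau_2\beta^*_{\mathcal J}\to\max\{1,\Phi_c(\ell)\},\qquad\tau_1\beta^*_{\mathcal I}\to\max\{1,\Phi_{1/c}(\ell/c)\},\tag{14}$$

*whereas*

$$\tau_2\beta_{\mathcal J}\to\psi(\ell),\qquad\tau_1\beta_{\mathcal I}\to\psi(\ell/c).\tag{15}$$

*In particular, (2) holds when $\tau_1=\tau_2=\tau$. Its limit equals 2 for*

$$\ell\le\ell_0:=\min\{\ell_*(c),\ c\,\ell_*(1/c)\},$$

*and decreases strictly to zero for $\ell>\ell_0$.*

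*Proof* By transposition, it suffices to treat the column blocks. Put $n=N_2$, $m=N_1$, $G_f=\hat A_f^*/\sqrt{mN_3}$ and $W_f=G_fG_f^*$.

In probability, and uniformly in $j$,

$$\|\mathcal A_{:,\mathcal J_j,:}\|_F^2=(1+o(1))\,\tau_2mN_3 .$$

For Gaussian entries, this follows from chi-square tails. Otherwise, apply the von Bahr–Esseen inequality [20] with exponent $3/2$ to the centered squared entries. It bounds the probability of a fixed relative deviation in one block by $O(N_3^{-1/2})$, and $nN_3^{-1/2}\to0$. Lemmas 1 and 3 now give

$$\tau_2\beta^*_{\mathcal J}=(1+o(1))\max_fb(W_f),\qquad\tau_2\beta_{\mathcal J}=(1+o(1))\max_{f,j}\|(W_f)_{jj}\|_2 .$$

*Gaussian entries.* The matrices $G_f$ with $0<f<N_3/2$ are independent and have the law in Lemma 5. The remaining matrices are their conjugates, except for $f=0$ and possibly $f=N_3/2$, which are real Gaussian. For these real matrices, Lemmas 4 and 8(a) and the law of large numbers show that both $b(W_f)$ and $\max_j\|(W_f)_{jj}\|_2$ tend to 1.

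Suppose $v>\max\{1,\Phi_c(\ell)\}$. By continuity, Lemma 8(c) applies with some $\ell'>\ell$, and a union bound gives $\mathbb P(\max_fb(W_f)\ge v)\to0$.

Suppose $\ell>0$ and $v<\Phi_c(\ell)$. Then Lemma 8(b) applies with some $0<\ell'<\ell$. Among the $e^{m\ell+o(m)}$ independent slices, at least one has $b(W_f)>v$, with probability tending to one. This proves (14). The same argument with Lemma 8(a) proves (15).

*General entries.* Here $\ell>0$. Fix $v$ larger than the Gaussian limit, and define $g(G)=\min\{b(GG^*),v\}$ on $\mathbb C^{n\times m}\cong\mathbb R^{2nm}$. If $g(G)<g(G')$, then $\|G\|_F^2\le nv$ by Lemma 4. With $\Delta=\|G-G'\|_F$, the same lemma gives

$$g(G')-g(G)\le\min\{v,\ 2\Delta(2\sqrt{nv}+\Delta)\}.$$

So $g$ is bounded and $O(\sqrt m)$-Lipschitz.

Convolve $g$ with a Gaussian of standard deviation $m^{-2}$ in each real coordinate. The result $\tilde g$ satisfies $|\tilde g-g|=O(m^{-1/2})$, and its $k$th derivative in any unit direction is $O(m^{2k})$. Hence

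$$\Theta(\mathcal A)=m^{-2}\log\sum_f\exp\big(m^2\tilde g(G_f)\big)$$

differs from $\max_fg(G_f)$ by $o(1)$, uniformly in $\mathcal A$.

The derivative of each $G_f$ with respect to one entry of $\mathcal A$ has norm $(mN_3)^{-1/2}$. Derivatives of the logarithm of the sum involve only weighted averages over $f$. Thus, for $1\le k\le3$, the $k$th derivative of $\Theta$ in that entry is $O(m^{4k}N_3^{-k/2})$.

Let $\chi$ be a bounded function with three bounded derivatives. Replace the $nmN_3$ entries of $\mathcal A$ by standard Gaussians, one at a time. The Taylor terms of $\chi(\Theta)$ up to order two have equal expectations. The total change in $\mathbb E\chi(\Theta)$ is therefore

$$O\big(nmN_3\cdot m^{12}N_3^{-3/2}\big)=O\big(m^{14}N_3^{-1/2}\big)\to0 .$$

So $\Theta$ has the same constant limit in probability as in the Gaussian case. This limit is below $v$, so the truncation can be removed, and (14) follows.

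The function $W\mapsto\max_j\|W_{jj}\|_2$ is also Lipschitz and at least $\operatorname{tr}W/n$, so the same argument gives (15). The last assertions follow from Theorem 1 and Lemma 6. □

## 4 Consequences for the choice of the step size

### 4.1 The location of the transition

**Theorem 3** *We have $\ell_*(c)\sim c^2/8$ as $c\to0$ and $\ell_*(c)\sim\sqrt c$ as $c\to\infty$. Moreover, $0.05<\ell_*(1)<0.095$.*

*Proof* In the test sequences below, only the first entry of $z^0$ is changed.

Let $c\to0$. By (7), the choice $z_1=1+c$ shows that $\ell_*(c)\le c^2/2$. Uniformly over $\{\Lambda_c\le c^2/2\}$, the odd entries are $1+o(1)$ and the even entries are $c(1+o(1))$. Hence $\|LL^\top-I\|_2=o(1)$, and (10) gives

$$F(z)=z_1-\frac c2\,(1+o(1)).$$

So $F(z)\ge1$ requires $\phi(z_1)\ge(1+o(1))c^2/8$. Conversely, for each fixed small $\varepsilon>0$, the choice $z_1=1+(\frac12+\varepsilon)c$ gives $F\ge1$ when $c$ is small.

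Let $c\to\infty$. By (7), the choice $z_1=1+\sqrt c$ shows that $\ell_*(c)\le\sqrt c$. A minimizer therefore has $z_2=c(1+o(1))$. The upper bound in (7) forces $z_1+z_3\ge\sqrt{z_2}$. By convexity,

$$\ell_*(c)\ge2\phi\Big(\frac{z_1+z_3}2\Big)\ge(1+o(1))\sqrt c .$$

Let $c=1$. Take $z_1=3/2$ and $Y=\begin{pmatrix}1&-1/4\\-1/4&1/8\end{pmatrix}$, padded with zeros. Then $\|LY\|_F^2=9/4$, so (9) and continuity give $F\ge1$. Thus $\ell_*(1)\le\phi(3/2)<0.095$.

Finally, suppose that $F(z)\ge1$ and $\Lambda_1(z)\le0.05$. Then $z_1,z_3<1.36$, and (7) gives $0<z_2\le2.72(z_1-1)$. Use $\phi(x)\ge ax+\log(1-a)$ with $a=0.245$ for $z_1$ and $a=-0.09$ for $z_2$. This yields

$$\Lambda_1(z)\ge0.245+\log(0.755\cdot1.09)>0.05,$$

a contradiction. □

Consider tall tensors, taking the limit of Theorem 2 first and then $c\to0$. The critical steps of the two iterations leave their plateaus at

$$\log N_3\sim\frac{N_2^2}{8N_1}\quad\text{(columns)},\qquad\log N_3\sim\sqrt{N_1N_2}\quad\text{(rows)}.$$

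The column iteration, which is added to handle inconsistency, is thus the first to be affected by long tubes.

### 4.2 The gain over the condition $\alpha<2/\beta$

**Corollary 1** *In the setting of Theorem 2, let $c\le1$, $\ell>0$ and $\tau_1=\tau_2$. Then $\alpha_*/(2/\beta)$ converges in probability to a number $\Gamma(c,\ell)$ with*

$$1<\Gamma(c,\ell)\le\frac{1+\sqrt{1+4/c}}2 .$$

*Moreover, $\sup_{\ell>0}\Gamma(c,\ell)\sim c^{-1/2}$ as $c\to0$.*

*Proof* Put $x=\psi(\ell/c)>1$. By Theorem 2,

$$\Gamma=\frac{x}{\max\{1,\Phi_c(\ell),\Phi_{1/c}(\ell/c)\}}.$$

Since $F(z)<z_1$, we have $\Phi_c(\ell)<\psi(\ell)\le x$ and $\Phi_{1/c}(\ell/c)<x$. Hence $\Gamma>1$.

By (7), $\Phi_{1/c}(\ell/c)\ge x^2/(x+1/c)$. So $\Gamma\le\min\{x,\ 1+1/(cx)\}$, and the upper bound is the value at which these two terms agree.

For $\ell=c\,\ell_*(1/c)$ and $c\to0$, Theorem 3 gives $\ell\to0$ and $x\sim c^{-1/2}$. The denominator of $\Gamma$ lies between 1 and $\psi(\ell)$, which tends to 1. □

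### 4.3 The interval $(0,2)$

For the tensor whose entries all equal one, every column step multiplies $\mathcal D^{(k)}$ by $1-\alpha N_3$. So the interval $(0,2)$ does not guarantee convergence for any $N_3\ge2$.

Theorem 2 says exactly when this interval is right for the random tensors considered there. With single slices, each fixed $\alpha\in(0,2)$ gives convergence with probability tending to one if and only if $\ell\le\ell_0$. For square tensors, $0.05<\ell_0<0.095$. For any fixed block size and any fixed $\alpha>0$, convergence fails with probability tending to one once $\ell$ is large enough.

## 5 Conclusion

We determined the asymptotically sharp range of constant step sizes for TREABK on centered i.i.d. tensors with finite third moment, proportional $N_1$ and $N_2$, exponentially long tubes, and equal blocks of sublinear size. The matrix value $2\tau$ persists up to a critical tube length. Beyond it, one exceptional row or column of one Fourier slice determines the threshold, and the limit does not depend on the law of the entries.

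The results concern mean-square convergence. The almost-sure threshold, blocks of size proportional to $N_1$, and finite-size corrections are not treated here.
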